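\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\B}{\mathbf{B}}
\newcommand{\Post}{\mathrm{Post}}
\newcommand{\Vol}{\mathrm{Vol}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\ent}{\mathrm{ent}}
\newcommand{\ad}{\mathrm{ad}}
\newcommand{\Ad}{\mathrm{Ad}}
\newcommand{\Sig}{\mathsf{S}}

\begin{document}
\title[Minimal symbolic models for time-optimal control]{Minimal Width of Symbolic Models for Time-Optimal Control of Regular Systems with Polytopic Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
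A symbolic model of a control system gives an upper and a lower bound on the time needed to reach a target while avoiding obstacles. We ask how many states per sampling instant a model needs for both bounds to be accurate to within $\eps$, in time and in the position of the target and the obstacles, for all such tasks at once. We consider smooth control-affine systems over a finite horizon, with independent input vector fields, inputs in a polytope, and Lie bracket distributions of constant rank. Under a mild condition on the drift, the answer is $\eps^{-D+o(1)}$. The exponent $D$ is an explicit rational number, computed from the brackets of the subsystems in which the input is confined to a face of the polytope. The lower bound allows cells of any shape, overlaps, memory and nondeterminism. The exponent is $3$ for the double integrator, $9/2$ for the unicycle of Mazo and Tabuada, and $n+1+\frac12+\dots+\frac1{n-1}$ for a chain of $n$ integrators, while the usual error estimate for grids asks for $2n$. Our models vary with time, so the least total number of states is determined only up to a further factor $1/\eps$.
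\end{abstract}

\maketitle

\section{Introduction}

A symbolic model replaces a control system by a finite transition system. It is built once, and controllers for many tasks are then obtained from it by graph algorithms. Mazo and Tabuada~\cite{MT} showed that such a model also certifies the quality of a time-optimal design. If its nondeterminism is resolved against the controller, it gives an upper bound on the optimal time. If it is resolved in favor of the controller, it gives a lower bound.

The two bounds can be far apart. In the double integrator example of~\cite{MT} they are $9$ and $29$ seconds at a state from which the synthesized controller needs $14$. A more accurate model is a larger one, and~\cite{MT} identifies the construction of the model as the bottleneck of the method. This raises the question of how large a model has to be for its bounds to have a prescribed accuracy $\eps$.

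Grids give a first answer. Measuring time to within $\eps$ calls for a sampling time $\tau\le\eps$, and the quantization errors of about $1/\tau$ steps add up. The usual estimate therefore asks for a mesh of order $\eps^2$, that is, for $\eps^{-2n}$ states in dimension $n$. Covering the state space takes only $\eps^{-n}$ states.

Work after~\cite{MT} has related the bounds to problems with enlarged and shrunken sets~\cite{Girard}, and has proved convergence under refinement~\cite{RR}. Models have been made smaller by tuning the aspect ratio of the grid~\cite{WRR} and by using several grids~\cite{GGM}. For decoupled double integrators, Donald and Xavier~\cite{DX} plan nearly time-optimal motions in $\R^d$ with complexity of order $\eps^{-3d}$. In the other direction, Delimpaltadakis and Gleizer~\cite{DG} derive rate-distortion lower bounds on the size of abstractions of autonomous systems, and Wang~\cite{Wang} proves tight width bounds for automata that count their input symbols approximately. These lower bounds do not address our question. A model that certifies optimal times has to account for all inputs, but it need not remember which ones were used.

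We consider control-affine systems over a finite horizon, with inputs in a polytope, that are \emph{regular}: the input vector fields are independent and certain bracket distributions have constant rank. The \emph{width} of a model is its largest number of states at one sampling instant. We define a rational exponent $D$ and prove two matching results.
\begin{itemize}
\item There are models of width $\eps^{-D-o(1)}$ whose two bounds are $\eps$-accurate for every target and every set of obstacles. The input constraint is not relaxed. One always has $D\le 2n-1$, and $D=n+O(n/\log n)$ when the number of inputs is fixed. In high dimension these models thus have roughly the square root of the size of a grid.
\item Under a mild condition on the drift, every model whose lower bound is $\eps$-accurate has width at least $\eps^{-D+o(1)}$. Fixed obstacles and a fixed target suffice to force this, and nothing is assumed about how the model is built.
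\end{itemize}

The exponent reflects the saturation of time-optimal inputs. A rounding error in an actuated direction is harmless if the input can be adjusted to absorb it. While the input stays on a face of the polytope, errors across that face cannot be absorbed, and the model must record the motion that Lie brackets produce across it. For the unicycle of~\cite{MT}, driving at full speed raises the exponent from $4$ to $9/2$.

Several of our tools have precedents. The volume estimates are of the ball-box type of Nagel, Stein and Wainger~\cite{NSW}. The counters that schedule the inputs come from the chairman assignment problem~\cite{Tijdeman}. The potentials in the lower bound are related to the interval labels used in~\cite{Wang} and the work cited there. Adding conditional entropies over scales is a standard device in fractal geometry~\cite{HS}.

Section~\ref{sec:prelim} introduces systems and models. Section~\ref{sec:main} states the problem and the main theorem. Section~\ref{sec:volume} estimates small reachable sets, Section~\ref{sec:upper} constructs the models, and Section~\ref{sec:lower} proves the lower bound. Examples and a discussion follow in Sections~\ref{sec:examples} and~\ref{sec:discussion}.

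\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm and $\B$ for its open unit ball. For $O\subseteq\R^n$, the set $O^{+\eps}$ is the union of the closed $\eps$-balls centered in $O$, and $O^{-\eps}$ consists of the points whose closed $\eps$-ball lies in $O$.

Constants $C$, and those implied by $O(\cdot)$ and $\asymp$, may depend on the control system and on auxiliary parameters that we fix. They never depend on $\eps$, $\tau$ or the model. Two symmetric convex bodies are \emph{comparable} if each lies in $C$ times the other. For a random point $X$ and a partition $\mathcal P$, we write $\Ent(X;\mathcal P)$ for the Shannon entropy of the cell containing $X$, and $\ent(X)$ for the differential entropy of $X$.

Faces of a polytope are nonempty and include the polytope itself. A face $F$ has vertex set $V(F)$ and direction space $\vec F=\mathrm{span}(F-F)$.

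\subsection{Systems}
We study the control system
\[
\Sigma:\qquad \dot x=f(x,u)=f_0(x)+g(x)u,\qquad x\in\R^n,\quad u\in U,
\]
where $f_0$ and $g$ are smooth and $U\subset\R^m$, $m\ge1$, is a convex polytope with nonempty interior. We fix a horizon $T>0$ and a compact set $X_0$ of initial states with nonempty interior.

Given a sampling time $\tau$, we put $K=\lfloor T/\tau\rfloor$. We write $x\to x'$ if a piecewise continuous input $[0,\tau]\to U$ steers $x$ to $x'$. In that case $x'=x+\tau f(x,\bar u)+O(\tau^2)$, where $\bar u\in U$ is the mean input.

For a face $F$ of $U$ let $E_F(x)=g(x)\vec F$. For $w\ge1$, let $\Delta^F_w(x)$ be spanned by $E_F(x)$ and by the values at $x$ of the Lie brackets of lengths $2,\dots,w$ of the fields $f(\cdot,u)$, $u\in F$.

\begin{assumption}[Regularity]\label{as:reg}
The trajectories from $X_0$ exist on $[0,T]$ and stay in a compact subset $\mathcal R$ of an open set $\Omega$. On $\Omega$, the matrix $g(x)$ is injective, and $\dim(E_G(x)+\Delta_w^F(x))$ is independent of $x$ for all faces $F\subseteq G$ and all $w$.
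\end{assumption}

The ranks are automatically constant for linear systems and for left-invariant systems on Lie groups. The next condition is used only in the lower bound.

\begin{assumption}[Drift]\label{as:drift}
The interior of $X_0$ contains either a point at which $f_0(x)\notin E_U(x)$, or a nonempty open set on which $0\in f(x,U)$.
\end{assumption}

\subsection{Symbolic models}

\begin{definition}[Symbolic model]
A symbolic model of precision $\eps$ and sampling time $\tau$ consists of finite layers of states $Q_0,\dots,Q_K$, a set of inputs $v$, successor sets $\Post_v(q)\subseteq Q_{k+1}$ for $q\in Q_k$, outputs $H(q)\in\R^n$, and nonempty cells $R(q)\subseteq\R^n$, such that:
\begin{enumerate}
\item[(M1)] the cells of $Q_0$ cover $X_0$, and $|x-H(q)|\le\eps$ whenever $x\in R(q)$;
\item[(M2)] if $q\notin Q_K$, $x\in R(q)$ and $x\to x'$, then $x'\in R(q')$ for some successor $q'$ of $q$;
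\item[(M3)] if $x\in R(q)$ and $\Post_v(q)\ne\emptyset$, then there are $x\to x'$ and $q'\in\Post_v(q)$ with $x'\in R(q')$.
\end{enumerate}
Its \emph{width} is $\max_k|Q_k|$.
\end{definition}

These conditions say that $R$ is an approximate alternating simulation relation whose inverse is an approximate simulation relation~\cite{Tabuada}. This is the hypothesis of~\cite{MT}, imposed over the horizon $T$. A model with a single state set $Q$, such as those of~\cite{ZPMT}, is unrolled by taking a copy of $Q$ in each layer. A lower bound on the width is therefore also a lower bound on $|Q|$.

\section{Time-optimal control and the size of symbolic models}\label{sec:main}

\subsection{Problem definition}
A \emph{task} is a pair $P=(O,W)$ of subsets of $\R^n$, the obstacle-free set and the target. We put $P^{\pm\eps}=(O^{\pm\eps},W^{\pm\eps})$. The optimal time $J(P,x)$ is the least $k\tau$ for which there is a sequence $x=x_0\to\dots\to x_k$ in $O$ with $x_k\in W$.

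A model assigns two times to a state $q$. The time $\underline J(P,q)$ is the least duration of a path from $q$ whose cells all meet $O$ and whose last cell meets $W$. The time $\overline J(P,q)$ is the least time within which a controller can force the model, through cells contained in $O$, to a cell contained in $O\cap W$. Empty minima are infinite. By (M2) and (M3), as in~\cite{MT},
\[
\underline J(P,q)\le J(P,x)\le\overline J(P,q)
\]
for $q\in Q_k$ and $x\in R(q)$, provided $J(P,x)\le(K-k)\tau$.

Optimal times can jump when an obstacle moves slightly, so accuracy has to be measured in space as well as in time.

\begin{definition}[Tight model]
A symbolic model of precision $\eps$ and sampling time $\tau\le\eps$ is \emph{$\eps$-tight} if, for every task $P$, every $k$, every $q\in Q_k$ and every $x\in R(q)$:
\begin{enumerate}
\item[(T1)] $J(P^{+\eps},x)\le\underline J(P,q)+\eps$;
\item[(T2)] $\overline J(P,q)\le J(P^{-\eps},x)+\eps$ whenever the right side is at most $(K-k)\tau$.
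\end{enumerate}
\end{definition}

The gap of a tight model is thus $O(\eps)$ for each task that fits in the horizon and whose optimal time is Lipschitz in the margin.

\begin{problem}[Minimal width]
Determine the growth, as $\eps\to0$, of the least width $N(\eps)$ of an $\eps$-tight model of $\Sigma$.
\end{problem}

\subsection{Width bounds}
A \emph{flag} $\mathcal G$ is a chain of faces $G_0\subset\dots\subset G_m=U$ with $\dim G_p=p$. We abbreviate $E_k=E_{G_k}$. For $0\le p\le m$ and $1\le k\le n$ define the \emph{weights}
\[
w_{p,k}=\begin{cases}
\min\{w:\ E_k\subseteq E_{k-1}+\Delta_w^{G_p}\}, & k\le m,\\[2pt]
\min\{w:\ \dim(E_m+\Delta_w^{G_p})\ge k\}, & k>m.
\end{cases}
\]
This is the length of the bracket needed to move in the $k$-th direction with inputs in $G_p$. By Assumption~\ref{as:reg} the weights do not depend on the point. We have $w_{p,k}=1$ exactly when $k\le p$, and $w_{0,k}=\infty$.

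\begin{definition}[Exponent]
Let $1\ge a_1\ge\dots\ge a_m\ge0$, and put $a_k=0$ for $k>m$. For $\alpha\in(0,1]$ let $p(\alpha)=\#\{k:a_k\ge\alpha\}$, and define
\[
A_k=\{\alpha\in(a_k,1]:\ (w_{p(\alpha),k}-1)\,\alpha\le1-a_k\}.
\]
With $|A_k|$ the length of $A_k$, we set
\[
D(\mathcal G,a)=n+\sum_{k=1}^n|A_k|,\qquad D=\max_{\mathcal G,\,a}D(\mathcal G,a).
\]
\end{definition}

The pair $(\mathcal G,a)$ describes inputs that stay in $G_{k-1}$ for periods of length $\eps^{a_k}$. The set $A_k$ lists the time scales $\eps^\alpha$ at which a model must then record motion in the $k$-th direction. It is a union of at most $m$ intervals, on each of which $p$ is constant. Explicitly,
\[
D(\mathcal G,a)=n+\sum_{p=1}^m\sum_{k=p+1}^n\Big(\min\Big\{a_p,\frac{1-a_k}{w_{p,k}-1}\Big\}-a_{p+1}\Big)_+ .
\]
This function of $a$ is continuous and piecewise affine with rational coefficients. Hence the maximum is attained and $D$ is rational.

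\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:reg} hold, let $\eta>0$, and let $\eps$ be sufficiently small.
\begin{enumerate}
\item There is an $\eps$-tight model of width at most $\eps^{-D-\eta}$ whose inputs are the vertices of $U$.
\item If Assumption~\ref{as:drift} also holds, every symbolic model of precision $\eps$ and sampling time $\tau\le\eps$ that satisfies \textup{(T1)} has width at least $\eps^{-D+\eta}$.
\end{enumerate}
Under both assumptions, therefore, $N(\eps)=\eps^{-D+o(1)}$.
\end{theorem}

The two parts are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}. In many cases a single face determines $D$. Put
\[
r_w(F)=\dim\Delta_w^F-\dim F,\qquad \kappa(F)=\sum_{w\ge2}\frac{r_w(F)}{w(w-1)} .
\]

\begin{proposition}\label{prop:faces}
Under Assumption~\ref{as:reg},
\[
n+\max_F\kappa(F)\le D\le2n-1,
\]
and $D\le n+C_m\,n/\log n$ for $n\ge2$, with $C_m$ depending only on $m$. If $\Sigma$ is linear, or if $m\le2$, then $D=n+\max_F\kappa(F)$.
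\end{proposition}

\begin{proof}
For $1/w<\alpha\le1/(w-1)$, the number of $k>p$ with $(w_{p,k}-1)\alpha\le1$ is $r_w(G_p)$. Taking $G_p=F$, $a_1=\dots=a_p=1$ and the other $a_k$ zero gives $D(\mathcal G,a)=n+\kappa(F)$. For general $a$, the same count gives
\begin{equation}\label{eq:chain}
D(\mathcal G,a)\le n+\sum_{w\ge2}\frac{r_w(F_w)}{w(w-1)},
\end{equation}
where $F_w$ maximizes $r_w$ among the faces $G_{p(\alpha)}$ with $1/w<\alpha\le1/(w-1)$. These faces increase with $w$. We may replace $G_0$ by $G_1$, so that $\dim F_w\ge1$. Now $r_w(F_w)\le\min\{n-1,2(m+1)^w\}$. The first term gives $D\le2n-1$. Splitting the sum at $w=\log n/(2\log(m+1))$ gives the bound with $C_m$.

For the last statement we first show, for $F\subseteq G$, that
\begin{equation}\label{eq:persist}
\Delta_w^F=\Delta_w^G\quad\Longrightarrow\quad\Delta_{w+1}^F=\Delta_{w+1}^G .
\end{equation}
As the ranks are constant, it suffices to check that $[X,ge]$ is a section of $\Delta^F_{w+1}$ when $e\in\vec G$ and $X$ is one of the fields spanning $\Delta^F_w$. By the Jacobi identity, $[X,ge]$ is a combination of fields $\ad_{Y_1}\cdots\ad_{Y_i}(ge)$, where $i\le w$ and each $Y$ is some $f(\cdot,u)$ with $u\in F$. The field $\ad_{Y_2}\cdots\ad_{Y_i}(ge)$ is a section of $\Delta^G_w=\Delta^F_w$, and \eqref{eq:persist} follows.

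Next, given $F\subseteq G$ with $\dim F\ge1$, and $w\ge 2$, we find a face $G'$ between them with $\Delta_w^{G'}=\Delta_w^G$ and $r_w(G')\ge r_w(F)$. If $m\le2$, take $G'=F$ when $\Delta^F_w=\Delta^G_w$, and $G'=G$ otherwise. If $f=Ax+Bu$, then $\Delta^F_w=\sum_{i<w}A^iB\vec F$. When $F\ne G$, the direction spaces of the faces of $G$ having $F$ as a facet span $\vec G$. So, as long as $\Delta^F_w\neq\Delta^G_w$, we can enlarge $F$ by one dimension and $\Delta^F_w$ by at least one. This process ends at a suitable $G'$.

Suppose $F_{w+1}=F_{w+2}=\dots=G$, which holds for large $w$, and take $F=F_w$. By \eqref{eq:persist}, replacing all of $F_w,F_{w+1},\dots$ by $G'$ does not decrease the right side of \eqref{eq:chain}. Repeating this down to $w=2$ makes the chain constant.
\end{proof}

\section{Small reachable sets}\label{sec:volume}

The estimates below are uniform for points in a fixed compact subset of $\Omega$. We cut off $f$ outside a large ball, so that its derivatives are bounded.

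For a face $F$, an \emph{$F$-control} is a family of real piecewise continuous functions $\mu_v$, $v\in V(F)$, of either sign. It moves a pair $(t,x)$ according to
\[
\dot t=\sum_v\mu_v,\qquad\dot x=\sum_v\mu_vf(x,v),
\]
and its length is $\int\sum_v|\mu_v|$. Let $d_F$ be the resulting distance between pairs, which may be infinite. Then $d_G\le d_F$ if $F\subseteq G$. We put
\[
B_F(x,\delta)=\{x':\ d_F((0,x),(0,x'))<\delta\}.
\]
If $F$ is a vertex, this set is $\{x\}$.

Fix a flag and widths $t_1\ge\dots\ge t_m\ge t_{m+1}=\dots=t_n>0$. With $E_k=\R^n$ for $k>m$, define the \emph{tolerance}
\[
\Pi(x)=\sum_{k=1}^n t_k\,(E_k(x)\cap\B).
\]

\begin{lemma}\label{lem:transport}
Fix $A\ge1$ and suppose $\delta\le1$ and $\delta t_1\le At_n$. If $|x'-x|\le A\delta$, then $\Pi(x')$ and $\Pi(x)$ are comparable. If two points whose difference lies in $A\Pi(x)$ are moved by the same control of length at most $A\delta$, their difference remains in $C\Pi(x)$.
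\end{lemma}

\begin{proof}
In both cases vectors of norm $O(t_1)$ change by $O(\delta t_1)$, and $t_n\B\subseteq\Pi(x)$.
\end{proof}

\begin{lemma}\label{lem:poly}
Let $\Xi\subset\R^N$ be a box and let $\omega$ be uniform on $\Xi$. Let $\Psi:\R^N\to\R^n$ be a polynomial map of degree at most $d$, and suppose that the supremum $\mathcal M$ over $\Xi$ of the absolute values of the $n\times n$ minors of its Jacobian is positive. Then
\[
\log\mathcal M-C\le\ent(\Psi(\omega))\le\log\Vol\,\Psi(\Xi)\le\log\mathcal M+C,
\]
where $C$ depends only on $N$, $d$ and $\Xi$.
\end{lemma}

\begin{proof}
The middle inequality is standard. For the last one we use two facts of semialgebraic geometry~\cite{YC}. The map $\Psi:\Xi\to\Psi(\Xi)$ has a semialgebraic section of bounded complexity, and a semialgebraic subset of $\Xi$ of bounded complexity and dimension at most $n$ has bounded $n$-dimensional measure. The area formula on the image of the section gives $\Vol\,\Psi(\Xi)\le C\mathcal M$.

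For the first inequality take a minor $\Theta$ with $\sup_\Xi|\Theta|=\mathcal M$, and condition on the $N-n$ variables that do not index its columns. By B\'ezout's theorem, each point has at most $d^n$ nondegenerate preimages in the remaining variables. Hence $\ent(\Psi(\omega))\ge\mathbb E\log|\Theta(\omega)|-C$. The multivariate Remez inequality~\cite{BG} gives $\mathbb P(|\Theta(\omega)|\le\lambda\mathcal M)\le C\lambda^{1/(nd)}$ for $\lambda\le1$. Thus $\mathbb E\log|\Theta(\omega)|\ge\log\mathcal M-C$.
\end{proof}

A partition of a subset of $\R^n$ is \emph{adapted} to a body $\Pi$ if each cell lies in a translate of $C\Pi$ and each translate of $\Pi$ meets at most $C$ cells. If $\mathcal P$ and $\mathcal P'$ are adapted to $\Pi$ and $X-X'\in C\Pi$, then $\Ent(X;\mathcal P)=\Ent(X';\mathcal P')+O(1)$. Indeed, each of the two cells determines the other up to a bounded number of choices.

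\begin{lemma}\label{lem:volume}
Fix $s\ge1$ and $A\ge1$, and let $F=G_p$. Suppose that $\delta$ is small and $\delta t_1+\delta^{s+1}\le At_n$. With $\delta^\infty=0$, put
\[
\mathcal V=\mathcal V(F,\delta,\Pi)=\prod_{k=1}^n\max\{\delta^{w_{p,k}},t_k\}.
\]
\begin{enumerate}
\item Both $B_F(x,\delta)+\Pi(x)$ and $B_F(x,A\delta)+A\Pi(x)$ have volume $\asymp\mathcal V$.
\item Fix a sufficiently large integer $\nu$ and a full-dimensional box $\Xi_F$ in the simplex of probability vectors on $V(F)$. Draw $\mu^1,\dots,\mu^\nu$ independently and uniformly from $\Xi_F$. Let $X$ be reached from $x$ by applying the inputs $\sum_v\mu^i_vv$ in turn, each for time $\delta$. For every partition $\mathcal P$ adapted to $\Pi(x)$ and covering the values of $X$,
\[
\Ent(X;\mathcal P)=\log\big(\mathcal V/(t_1\cdots t_n)\big)+O(1).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{A basis.} Write $w_k=w_{p,k}$, $\Delta_w=\Delta^F_w$ and $\Delta_\infty=\R^n$. For $k\le m$ choose $z_k\in E_k\cap\Delta_{w_k}$ outside $E_{k-1}$. For $k>m$ choose $z_k\in\Delta_{w_k}$ independent of $z_1,\dots,z_{k-1}$. Then $z_1,\dots,z_k$ span $E_k$ for $k\le m$. By counting dimensions, the $z_k$ with $w_k\le w$ span $\Delta_w$. The ranks are constant, so this basis can be chosen continuously near each point. By compactness we may take it and its dual basis bounded. The body $\Pi(x)$ is then comparable with the box $\Pi'=\sum_k[-t_k,t_k]z_k(x)$.

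\emph{A polynomial approximation.} Let $\mathfrak g$ be the free nilpotent Lie algebra of step $s$ on generators $\xi_v$, $v\in V(F)$, inside the tensor algebra truncated at degree $s$. Let $\mathfrak g_0$ be the ideal spanned by the differences $\xi_v-\xi_{v'}$ and the brackets. The signature $\Sig\in\exp\mathfrak g$ of an $F$-control $\mu$ is the endpoint of $\dot\Sig=\Sig\sum_v\mu_v\xi_v$, $\Sig(0)=1$. It lies in $\exp\mathfrak g_0$ exactly when $\mu$ returns $t$ to its initial value. By Chow's theorem~\cite{Montgomery}, the controls of length less than one reach a neighborhood of $1$ in $\exp\mathfrak g$, and bounded sets are reached with bounded length.

For a smooth function $\chi$, define $\Sig[\chi]$ by replacing each $\xi_v$ in $\Sig$ by the derivation $\delta f(\cdot,v)$, applying the result to $\chi$, and evaluating at $x$. If $\mu$ has bounded length and $\delta\mu$ steers $x$ to $y$, repeated integration gives the Chen--Fliess expansion $\chi(y)=\Sig[\chi]+O(\delta^{s+1})$. In particular $\Phi(\Sig)=\Sig[\mathrm{id}]$ is linear in $\Sig$ and lies within $O(\delta^{s+1})$ of $y$. Let $b\in\mathfrak g$ be homogeneous of degree $i$, and let $f_b$ be the corresponding vector field. The expansion with $\chi=f_b$ gives
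\begin{equation}\label{eq:deriv}
\Phi(\Sig b)=\delta^if_b(y)+O(\delta^{s+1}).
\end{equation}

Suppose that $\Sig(\omega)$ is a fixed polynomial map into $\exp\mathfrak g$, and that the image $I(\omega)$ of $\Sig^{-1}d\Sig$ lies in $\mathfrak g_0$. Consider
\[
\Psi(\omega,\beta)=\Phi(\Sig(\omega))+\sum_k\beta_kt_kz_k(x),\qquad\beta\in[-1,1]^n .
\]
By Lemma~\ref{lem:transport}, $\Pi(x)$ is comparable with $\Pi(y)$, and the remainder in \eqref{eq:deriv} lies in $C\Pi(x)$. So, for bounded $\omega$, the Jacobian of $\Psi$ maps the unit cube into $C$ times the box with half-sides $\max\{\delta^{w_k},t_k\}z_k(y)$. At a fixed $\omega$ with $I(\omega)=\mathfrak g_0$, the image is comparable with that box. On a fixed box of parameters containing such an $\omega$, Lemma~\ref{lem:poly} therefore applies with $\mathcal M\asymp\mathcal V$.

\emph{Proof of (1).} Take $\Sig(\omega)=\exp\omega$ with $\omega\in\mathfrak g_0$. For a large parameter box, boundedly many translates of the image of $\Psi$ cover $B_F(x,A\delta)+A\Pi(x)$. For a small box around $0$, boundedly many translates of $B_F(x,\delta)+\Pi(x)$ cover the image of $\Psi$. Both images have volume $\asymp\mathcal V$.

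\emph{Proof of (2).} For a finite sequence $\omega=(\mu^1,\dots,\mu^\nu)$ of real vectors with coordinate sum one, let $\Sig(\omega)=\prod_i\exp(\sum_v\mu^i_v\xi_v)$. Concatenation gives
\[
I(\omega\omega')=\Ad(\Sig(\omega'))^{-1}I(\omega)+I(\omega').
\]
Let $I_\infty$ be the span of all the $I(\omega)$, and choose $\omega'$ with $\dim I(\omega')$ maximal. Then $\Ad(\Sig(\omega'))^{-1}I_\infty\subseteq I(\omega')$, so $I(\omega')=I_\infty$. The same formula shows that $I_\infty$ is invariant under the unipotent maps $e^{-\ad\,\xi_v}$, and hence under their logarithms. Thus it is an ideal. Sequences of length one show that it contains $\frac{1-e^{-\ad\,\xi_v}}{\ad\,\xi_v}(\xi_{v'}-\xi_v)$, and hence $\xi_{v'}-\xi_v$. These differences generate $\mathfrak g_0$ as an ideal, so $I(\omega')=\mathfrak g_0$.

It follows that, for all large $\nu$, the equality $I(\omega)=\mathfrak g_0$ holds outside a proper algebraic set, and so somewhere in $\Xi_F^\nu$. For uniform $(\omega,\beta)$ we get $\ent(\Psi(\omega,\beta))=\log\mathcal V+O(1)$. Finally, $\ent(\Psi(\omega,\beta))-\log\Vol\,\Pi'$ is the average of $\Ent(\Phi(\Sig(\omega));\mathcal T)$ over the translates $\mathcal T$ of the lattice tiling by $\Pi'$. These tilings are adapted to $\Pi(x)$, and $X-\Phi(\Sig(\omega))\in C\Pi(x)$.
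\end{proof}

\section{Tight symbolic models}\label{sec:upper}

This section proves part (1) of Theorem~\ref{thm:main}. The model moves a point along the vertex fields and rounds it on a hierarchy of time scales. Roundings may be coarse along the faces spanned by recent inputs, since such errors can be repaid.

\subsection{Model design}
Fix an integer $L\ge2$ and a constant $\gamma\in(0,1]$, which is chosen in Lemma~\ref{lem:follow}. For a large integer $M$ put
\[
\tau=M^{-L},\qquad\alpha_j=1-j/L,\qquad\delta_j=\tau M^j=\tau^{\alpha_j}.
\]
For each \emph{level} $j=0,\dots,L-1$, divide the steps $k=0,1,\dots$ into consecutive \emph{$j$-blocks} of $M^j$ steps.

Given vertex inputs $v_0,v_1,\dots$, let $V_j(k)$ be the set of vertices used in the current $j$-block up to and including step $k$. Let $F_j=F_j(k)$ be the smallest face containing $V_j(k)$, so that $\{v_k\}=F_0\subseteq\dots\subseteq F_{L-1}$. The new faces are determined by the previous ones, by $k$ and by $v_k$. With the convention $E_{F_L}=\R^n$, the tolerance of level $j$ is
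\[
\Pi_j(x)=\gamma\tau\sum_{i=j+1}^LM^{j-i}\,(E_{F_i}(x)\cap\B).
\]
It lies between $\gamma\tau\delta_j\B$ and $L\gamma\tau M^{-1}\B$. Hence Lemma~\ref{lem:transport} applies to it with $\delta=\delta_{j+1}$, and with constants independent of $\gamma$.

Level $j$ is \emph{fresh} at step $k$ if $k$ begins a $j$-block, or if $F_i(k)\ne F_i(k-1)$ for some $i\ge j$. All levels below a fresh level are fresh. A \emph{$j$-session} lasts from one step at which $j$ is fresh until the next. Inside a $j$-block the faces $F_i$ with $i\ge j$ can only grow, so the block contains at most $\Lambda=1+Lm$ such sessions.

During each $j$-session the model stores a \emph{hub} $h_j$. This is a point of $\R^n$, paired with the initial time $t_0$ of the $j$-block when distances $d_F$ are measured. Call $B_{F_j}(h,\delta_j)+\Pi_j(h)$ the \emph{tile} of $h$. Define $\rho_0=1$ and $\rho_{j+1}=4+\Lambda(\rho_j+2)$. For each choice of $t_0$, of $F_j,\dots,F_{L-1}$ and of $h_{j+1}$, we fix a family of candidates for $h_j$ as follows.
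\begin{itemize}
\item For $j=L-1$, take a maximal set of points with disjoint tiles in a fixed compact neighborhood $\mathcal K\subset\Omega$ of $\mathcal R$.
\item For $j<L-1$, take a maximal set of points with disjoint tiles in $\{x:d_{F_{j+1}}(h_{j+1},(t_0,x))<\delta_j\}$. Extend it successively to maximal sets for the radii $2\delta_j,3\delta_j,\dots,(\rho_{j+1}+1)\delta_{j+1}$.
\end{itemize}
If $y'$ lies in the set from which the candidates were chosen, its tile meets the tile of a candidate $h$. For $j<L-1$, we can take $h$ at most $\delta_j$ farther from $h_{j+1}$ than $y'$ is. There are then points $b\in B_{F_j}(y',\delta_j)$ and $b'\in B_{F_j}(h,\delta_j)$ with $b'-b\in C\Pi_j(y')$. Apply to $b'$ a control of length less than $\delta_j$ that steers $b$ to $y'$. By Lemma~\ref{lem:transport} we obtain
\begin{equation}\label{eq:round}
y''\in B_{F_j}(h,2\delta_j)\quad\text{with}\quad y''-y'\in C\Pi_j(y').
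\end{equation}

A \emph{run} starts at a point $y_0$ of a fixed $\tau$-net of $X_0$ with $O(\tau^{-n})$ points. At step $k$ it sets $y=y_k$, reads $v_k$ and updates the faces. For each fresh level $j$, from the highest down, it then performs two operations.
\begin{enumerate}
\item \textbf{Rounding.} Flow $y$ backward along $f(\cdot,v_k)$ to the initial time of the $j$-block, obtaining $y'$. Choose $h_j=h$ and $y''$ as in \eqref{eq:round}, by a fixed rule. Flow $y''$ forward to time $k\tau$, and call the result $y$.
\item \textbf{Shift.} If $j\ge1$, choose any $e\in\vec F_j$ with $|e|\le C_1\gamma$, and flow $y$ along the field $ge$ for time $\tau$, without advancing $t$. The constant $C_1$ is defined in Lemma~\ref{lem:run}.
\end{enumerate}
Since $F_0$ is a vertex, we end with $y=h_0$. Flowing along $f(\cdot,v_k)$ for time $\tau$ gives $y_{k+1}$.

The states of layer $0$ are the points $y_0$. The states of layer $k+1$ are the tuples $(F_j,h_j)_{j<L}$ that occur at step $k$ of a run. Such a tuple determines $y_{k+1}$, which is its output. The successors under an input $v$ are the outcomes of all choices of shifts.

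We must check that $y'$ always lies in the set from which the candidates were chosen. Throughout a $j$-session, the current point is within $d_{F_j}$-distance $\rho_j\delta_j$ of $h_j$. This is clear for $j=0$. After the rounding and shift of level $j+1$, the distance to $h_{j+1}$ is at most $4\delta_{j+1}$ if $M$ is large. Each of the at most $\Lambda M$ ensuing $j$-sessions increases it by at most $(\rho_j+2)\delta_j$. The claim follows by induction, and it settles the levels $j<L-1$. For the top level, Lemma~\ref{lem:follow}(2), applied to the steps already made, keeps $y_k$ within $O(\tau)$ of $\mathcal R$. Hence $y'\in\mathcal K$ for large $M$.

\begin{lemma}\label{lem:run}
There is a constant $C_1$, independent of $\gamma$ and $M$, such that every run satisfies
\[
y_{k+1}=y_k+\tau f(y_k,v_k+e_k)+r_k,\qquad e_k=\sum_{i=1}^{L-1}e_{k,i},\qquad\sum_k|r_k|=O(\tau),
\]
with $e_{k,i}\in\vec F_i(k)$. Each $e_{k,i}$ is the sum of the level $i$ shift, if there is one, and a rounding error. The norms of these rounding errors add up to at most $C_1\gamma$ over an $i$-block.
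\end{lemma}

\begin{proof}
A rounding of level $j$ changes $y$ by an element of $C\Pi_j(y)$. We write this element as $\tau g(y)\sum_{j<i<L}e_i+r$, where $e_i\in\vec F_i$, $|e_i|\le C\gamma M^{j-i}$ and $|r|\le C\tau\delta_j$. An $i$-block contains at most $\Lambda M^{i-j}$ roundings of level $j$, which gives $C_1$. The whole run contains $O(1/\delta_j)$ of them, so the terms $r$ contribute $O(\tau)$. Evaluating $g$ at $y_k$ and linearizing the flows costs $O(\tau^2)$ per step.
\end{proof}

\subsection{Entry time bounds}
We use the following averaging estimate. Suppose $y_{k+1}=y_k+\tau f(y_k,u_k)+r_k$ and $y'_{k+1}=y'_k+\tau f(y'_k,u'_k)+r'_k$ for at most $K$ steps. Suppose that $u_k$, $u_k'$ and the partial sums of $u_k-u_k'$ are bounded, and that $|y_0-y_0'|+\sum_k(|r_k|+|r_k'|)=O(\tau)$. Then
\begin{equation}\label{eq:average}
|y_k-y'_k|=O(\tau)\quad\text{for all }k.
\end{equation}
Indeed, summation by parts gives $\tau\sum_{i<k}g(y_i)(u_i-u_i')=O(\tau)$, and Gronwall's inequality applies.

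\begin{lemma}\label{lem:follow}
If $\gamma$ is small enough, the following hold for every state $q$ and every $x$ within $O(\tau)$ of $H(q)$.
\begin{enumerate}
\item For each trajectory of $\Sigma$ from $x$, a controller can keep the outputs of the model from $q$ within $O(\tau)$ of that trajectory, whichever successors occur.
\item For each path of the model from $q$, some trajectory of $\Sigma$ from $x$ stays within $O(\tau)$ of its outputs.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a run that leads to $q$, and extend it along each further transition by a choice of shifts producing that transition.

The barycenter $b$ of $V_i(k)$ lies in the relative interior of $F_i(k)$. So every $e\in\vec F_i(k)$ equals $\lambda(u-b)$ for some $u\in F_i(k)$ and $0\le\lambda\le C|e|$. It follows that each of $e_k$ and $-e_k$ can be written as $\sum_{v\in V(U)}\mu_vv$ with
\[
\sum_v\mu_v=0,\qquad\mu_v\ge-C\sum_{i:\,v\in V_i(k)}|e_{k,i}| .
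\]
We call the negative part of $\mu_v$ a \emph{charge} to $v$. Level $i$ charges $v$ only during the $i$-block that contains the latest use of $v$. By Lemma~\ref{lem:run}, the charges to $v$ from one use until just before the next total at most $CL(\Lambda+1)C_1\gamma$. We choose $\gamma$ so that this is at most $1$. Before its first use, $v$ is not charged.

We keep a counter for each vertex, initially zero.

For (1), let $\bar u_k$ be the mean input of the trajectory at step $k$. Add to the counters the coefficients of a convex combination of vertices equal to $\bar u_k$. Choose as $v_k$ a vertex with a positive counter, and subtract $1$ from that counter. After the transition, add the coefficients $\mu_v$ of $-e_k$. A counter exceeds $-1$ right after a subtraction, and it loses at most $1$ before the next. So the counters exceed $-2$. They sum to zero after each step, so they are bounded. The combination of the vertices with the counters as coefficients is the partial sum of $\bar u_k-v_k-e_k$. Hence \eqref{eq:average} applies.

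For (2), add $1$ to the counter of $v_k$, and add the coefficients of $e_k$. Apply to $\Sigma$ a vertex $u_k$ with a positive counter, and subtract $1$ from that counter. Each use of $v$ by the model adds $1$ before the resulting charges remove at most $1$. So the counters again exceed $-2$ and sum to zero. The partial sums of $v_k+e_k-u_k$ are bounded, and \eqref{eq:average} applies.
\end{proof}

It remains to define the cells. Call a run \emph{balanced} if each shift of level $i$ is minus the sum of the $e_{k,i}$ over all earlier $i$-sessions with the same face $F_i$. By induction this sum consists of the rounding errors of one session. It therefore has norm at most $C_1\gamma$, and the shift is allowed. Thus a balanced run can be continued with any vertex. Its partial sums of $e_k$ are bounded, because there are boundedly many levels and faces.

A \emph{joint run} consists of a balanced run, a trajectory of $\Sigma$ from a point $x_0\in X_0$ with $|x_0-y_0|\le\tau$, and expressions $\bar u_i=\sum_v\lambda_{i,v}v$ of the mean inputs as convex combinations of vertices. We require that
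\[
\sum_{i<k}(\lambda_{i,v}-\mathbf 1_{v_i=v})>-1\qquad\text{for all $v$ and all $k$ up to its length.}
\]
Let $R(q)$ consist of the final points of the trajectories in the joint runs that end in $q$. Delete the states with empty cells.

By \eqref{eq:average}, the cell $R(q)$ lies within $O(\tau)$ of $H(q)$. Given a transition of $\Sigma$, a joint run can be extended by a vertex whose sum is positive after $\lambda_{k,v}$ has been added. This is (M2). Given a vertex $v$, a joint run can be extended by applying $v$ to both the model and $\Sigma$. This is (M3), and it also shows that every vertex remains enabled.

Now let $M=\lceil(C/\eps)^{1/L}\rceil$ with $C$ large. Then (M1) holds and $\tau\le\eps$. In both parts of Lemma~\ref{lem:follow}, each cell visited lies within $\eps$ of the corresponding point of the trajectory. Part (1), applied to an optimal trajectory for $P^{-\eps}$, gives (T2). Part (2), applied to a path attaining $\underline J(P,q)$, gives (T1). The model is $\eps$-tight.

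\subsection{Complexity}
Fix a layer $k\ge1$ and one of the boundedly many chains $F_0\subseteq\dots\subseteq F_{L-1}$. Extend the chain to a flag $\mathcal G$. From here on, $k$ indexes the directions $1,\dots,n$. Let $j_k\ge1$ be the least level with $\dim F_{j_k}\ge k$, or $j_k=L$ if there is none, and put $a_k=\alpha_{j_k}$. Then $F_j=G_{p(\alpha_j)}$, and $\Pi_j$ is comparable with the tolerance of widths
\[
t_{j,k}=\gamma\tau M^{j-\max\{j_k,\,j+1\}}.
\]
Lemma~\ref{lem:volume} applies to it with $s=L+1$, for $\delta=\delta_j$ and, if $j<L-1$, for $\delta=\delta_{j+1}$.

The candidates for $h_j$ have disjoint tiles, each of volume $\asymp\mathcal V(F_j,\delta_j,\Pi_j)$. For $j=L-1$, these tiles lie in a bounded set. For $j<L-1$, flow them backward along a vertex of $F_{j+1}$ to the time of $h_{j+1}$. This changes volumes by a bounded factor, and by Lemma~\ref{lem:transport} it maps the tiles into $B_{F_{j+1}}(h_{j+1},C\delta_{j+1})+C\Pi_j(h_{j+1})$. So there are at most $C\,\mathcal V(F_{j+1},\delta_{j+1},\Pi_j)/\mathcal V(F_j,\delta_j,\Pi_j)$ candidates. The number of states with the given chain is therefore at most
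\[
\frac{C}{\mathcal V(F_0,\delta_0,\Pi_0)}\prod_{j=1}^{L-1}\frac{\mathcal V(F_j,\delta_j,\Pi_{j-1})}{\mathcal V(F_j,\delta_j,\Pi_j)}
=C\prod_{k=1}^n\frac1{t_{0,k}}\prod_{j=1}^{L-1}\frac{\max\{\delta_j^{w(j,k)},t_{j-1,k}\}}{\max\{\delta_j^{w(j,k)},t_{j,k}\}},
\]
where $w(j,k)=w_{p(\alpha_j),k}$.

Every ratio on the right is at most one. Suppose that $1\le j<j_k$ and $\alpha_j\notin A_k$. Then $(w(j,k)-1)\alpha_j\ge1-a_k+1/L$, since $\alpha_j$ and $a_k$ are multiples of $1/L$. Hence $\delta_j^{w(j,k)}\le t_{j-1,k}/\gamma$, and the ratio is at most $C/M$. At most $L|A_k|+m$ of the $\alpha_j$ lie in $A_k$, and $1/t_{0,k}=M^{j_k}/(\gamma\tau)$. So the $k$-th factor is at most $C\tau^{-1}M^{L|A_k|+m+1}$.

The width is thus at most $C\tau^{-D-n(m+1)/L}$. Since $\tau\asymp\eps$, taking $L$ large proves part (1) of Theorem~\ref{thm:main}.\qed

\section{A lower bound for all symbolic models}\label{sec:lower}

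This section proves part (2) of Theorem~\ref{thm:main}. Fix a model as in that statement. We first attach to its states points that follow the dynamics much more closely than the precision $\eps$ suggests. We then count these points by an entropy argument.

Fix a large integer $L$. Choose $(\mathcal G,a)$, with all $a_k$ multiples of $1/L$, such that $D(\mathcal G,a)\ge D-C_0/L$, where $C_0$ depends only on $n$. We put $G_k=U$ for $k>m$.

\subsection{Test trajectories}

\begin{lemma}\label{lem:coframe}
Near some interior point $x_*$ of $X_0$ there are pointwise independent smooth one-forms $\theta_1,\dots,\theta_n$ and constants $c_k\ge0$ such that $\theta_k(f(x,u))\le c_k$ for $u\in U$, with equality for $u\in G_{k-1}$.
\end{lemma}

\begin{proof}
For $k\le m$, let $\lambda_k$ be an affine function that is nonpositive on $U$ and whose zero set in $U$ is $G_{k-1}$. The linear parts $\lambda_k'$ are independent.

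Suppose $f_0(x_*)\notin E_U(x_*)$. Then $f_0$ and the columns of $g$ are independent near $x_*$. So there is a coframe for which $\theta_k(f(x,u))$ equals $\lambda_k(u)$ for $k\le m$, equals $1$ for $k=m+1$, and equals $0$ for $k>m+1$.

In the other case of Assumption~\ref{as:drift} we have $f(x,u)=g(x)(u-u_0(x))$ on an open set, with $u_0$ smooth and $U$-valued. Take a coframe with $\theta_k(ge)=\lambda_k'(e)$ for $k\le m$, and $\theta_k(ge)=0$ for $k>m$. For $k\le m$, the inequality holds with the function $c_k(x)=-\lambda_k(u_0(x))\ge0$. On a smaller open set each $c_k$ is either identically zero or positive. In the latter case divide $\theta_k$ by $c_k$.
\end{proof}

For $k\le m$, the space $E_k$ is the common kernel of $\theta_{k+1},\dots,\theta_n$. So a tolerance with widths $t_k$ is comparable with the box $\{z:|\theta_k(z)|\le t_k\text{ for all }k\}$.

The two endpoints of the edge $G_1$ give different velocities at $x_*$, and $D(\mathcal G,a)$ does not depend on which of them is $G_0$. We may therefore assume that $G_0=\{v_*\}$ with $f(x_*,v_*)\ne0$. Choose a linear function $\zeta$ with $\zeta(f(x,u))\ge1$ for $(x,u)$ near $(x_*,v_*)$. Let $\sigma$ be a multiple of $\tau$ in $[C_2\eps,(C_2+1)\eps]$, where $C_2=1+2\|\zeta\|$. Put
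\[
M=\lfloor\sigma^{-1/L}\rfloor,\qquad\alpha_j=1-j/L,\qquad\delta_j=\sigma M^j\asymp\eps^{\alpha_j},\qquad F_j=G_{p(\alpha_j)}
\]
for $0\le j<L$. Define $j_k=L(1-a_k)$, so that $F_j\subseteq G_{k-1}$ for $j<j_k$.

We now define a random trajectory. Take $\nu$ from Lemma~\ref{lem:volume}(2) with $s=L+1$, and boxes $\Xi_F$ that produce inputs near $v_*$. A \emph{$j$-block} begins with $\nu$ intervals of length $\delta_j$. On each of them the input is constant and is drawn from $\Xi_{F_j}$. If $j\ge1$, these intervals are followed by $M$ blocks of level $j-1$. All inputs in a $j$-block lie in $F_j$. The \emph{test trajectory} starts at a uniform point of a small cube around $x_*$ and runs for one block of level $L-1$. All draws are independent. The duration is $O(1/M)$, so the trajectory stays near $x_*$.

To avoid questions of measurability, round the initial point and each input, with error at most $\eps$, to finite subsets of $X_0$ and $U$. By (M1) and (M2), a fixed rule follows the rounded trajectory step by step through the model. Let $q_i$ be the state reached at time $i\sigma$. It depends only on the draws made before that time, and $H(q_i)$ is within $O(\eps)$ of the test trajectory.

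\subsection{Corrected outputs}
A \emph{link} is a pair $(q,q')$ that occurs as $(q_i,q_{i+1})$ for some outcome. The two states are joined by a path of duration $\sigma$ whose cells lie within $O(\eps)$ of $H(q)$. By the choice of $C_2$, we have $\zeta(H(q')-H(q))\ge\eps$. Integrating along the straight segment, define
\[
b_k(q,q')=\int_{H(q)}^{H(q')}\theta_k-c_k\sigma .
\]
We use the following consequence of integration by parts. If two Lipschitz curves of bounded length stay within $O(\eps)$ of each other, their integrals of $\theta_k$ differ by $O(\eps)$.

\begin{lemma}\label{lem:chain}
The sum of $b_k$ along any chain of consecutive links is at most $C\eps$, even if the links come from different outcomes.
\end{lemma}

\begin{proof}
Suppose that the chain has $l$ links. The polygon through its outputs is the image of a Lipschitz curve $\Gamma$ parametrized by the value of $\zeta$. We extend $\Gamma$ by constants beyond its ends.

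Join the paths of the links. Let $O$ be the union of the cells of the resulting path, and let $W$ be its last cell. For this task, $\underline J\le l\sigma$ at the first state. By (T1), there is a trajectory $\xi$ of $\Sigma$, of duration at most $l\sigma+\eps$, that stays within $O(\eps)$ of the polygon and joins its ends up to $O(\eps)$.

The curves $\xi$ and $\Gamma\circ\zeta\circ\xi$ stay within $O(\eps)$ of each other. The integral of $\theta_k$ along the second depends only on the initial and final values of $\zeta\circ\xi$, so it equals the integral along the polygon up to $O(\eps)$. By Lemma~\ref{lem:coframe}, and since $c_k\ge0$, we have $\int_\xi\theta_k\le c_k(l\sigma+\eps)$.
\end{proof}

Let $\pi_k(q)$ be the largest sum of $b_k$ along a chain ending in $q$, the empty chain included. Then $0\le\pi_k\le C\eps$, and every link has a nonnegative \emph{defect}
\[
d_k(q,q')=\pi_k(q')-\pi_k(q)-b_k(q,q').
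\]
While the input of the test trajectory lies in $G_{k-1}$, the integral of $\theta_k$ along it grows at rate $c_k$. Over such a period the sum of $b_k(q_i,q_{i+1})$ is therefore $O(\eps)$. Hence, for every outcome,
\begin{equation}\label{eq:budget}
\sum_id_k(q_i,q_{i+1})\le C\eps\qquad\text{over each block of level }j_k-1 .
\end{equation}

Define the \emph{corrected output} $Z(q)$ by the equations $\theta_k(Z(q)-H(q))=-\pi_k(q)$, with $\theta_k$ evaluated at $H(q)$. Put $Z_i=Z(q_i)$. Then $Z_i$ is within $O(\eps)$ of the test trajectory, and
\[
\theta_k(Z_i)(Z_{i+1}-Z_i)=c_k\sigma-d_k(q_i,q_{i+1})+O(\eps^2).
\]
Consider a $j$-block beginning at time $i_0\sigma$. Let $Y_i$ be the point reached at time $i\sigma$ by the trajectory that starts from $Z_{i_0}$ and uses the test input. Then $|Z_i-Y_i|=O(\eps)$. If $j<j_k$, then $\theta_k(Z_i)(Y_{i+1}-Y_i)=c_k\sigma+O(\eps^2)$ within the block. Subtracting, and summing over $O(\delta_j/\eps)$ steps, we obtain
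\begin{equation}\label{eq:close}
|\theta_k(Z_i)(Z_i-Y_i)|\le C\eps\delta_j+\sum_{i_0\le i'<i}d_k(q_{i'},q_{i'+1}).
\end{equation}

\subsection{Counting the states}
Define widths
\[
t_{j,k}=\eps\min\{1,M^{j+1-j_k}\},\qquad0\le j<L .
\]
They satisfy $\eps^2\le\eps\delta_j\le t_{j,k}\le\eps$. Let $\Pi_j$ now denote the tolerance with these widths.

Call the end of a $0$-block a \emph{terminal time}. For $j<j_k$, a block of level $j_k-1$ contains $M^{j_k-1-j}$ blocks of level $j$, and these contain equally many terminal times. By \eqref{eq:budget}, the expected total of $d_k$ over the $j$-block containing a terminal time is at most $Ct_{j,k}$ on average over the terminal times. There are at most $nL$ pairs $(j,k)$. So one terminal time satisfies all these bounds, with a larger $C$.

Fix that time, and let $Z$ be the corrected output at it. Let $Y^j$ be the corresponding point $Y_i$ for the $j$-block that contains it. Then $|Z-Y^j|=O(\eps)$. Together with \eqref{eq:close}, this gives
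\begin{equation}\label{eq:mean}
\mathbb E\,|\theta_k(Z)(Z-Y^j)|\le Ct_{j,k}\qquad\text{for all }j,k .
\end{equation}

Define a partition $\mathcal P_j$ near $x_*$ in two steps. First divide space into cubes of side $\eps$. Then divide the cube with center $c$ according to the integers $\lfloor\theta_k(c)(x-c)/t_{j,k}\rfloor$, $1\le k\le n$. As $t_{j+1,k}/t_{j,k}\in\{1,M\}$, the partition $\mathcal P_j$ refines $\mathcal P_{j+1}$.

\begin{lemma}\label{lem:increment}
For $0\le j\le L-2$, and with $w(j,k)=w_{p(\alpha_j),k}$,
\[
\Ent(Z;\mathcal P_j)-\Ent(Z;\mathcal P_{j+1})\ge\sum_{k=1}^n\log\frac{\max\{\delta_j^{w(j,k)}/t_{j,k},\,1\}}{\max\{\delta_j^{w(j,k)}/t_{j+1,k},\,1\}}-C .
\]
\end{lemma}

\begin{proof}
Let $\lambda=\lceil\max_k|\theta_k(Z)(Z-Y^j)|/t_{j,k}\rceil$. Moving the base point of $\theta_k$ by $O(\eps)$ changes its value on a vector of norm $O(\eps)$ by $O(\eps^2)$. So, in either partition and given $\lambda$, the cell of one of $Z$ and $Y^j$ determines the cell of the other up to $C(1+\lambda)^n$ choices. By \eqref{eq:mean}, the integer $\lambda$ has bounded mean, and hence bounded entropy. We may therefore replace $Z$ by $Y^j$ at a cost $O(1)$.

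The left side is now the conditional entropy of the $\mathcal P_j$-cell of $Y^j$ given its $\mathcal P_{j+1}$-cell. Further conditioning does not increase it. We condition on all draws except the first $\nu$ inputs of the $j$-block in question. This fixes $Z_{i_0}$. Then $Y^j=\psi(X)$, where $X$ is the random point of Lemma~\ref{lem:volume}(2) for $x=Z_{i_0}$, $F=F_j$ and $\delta=\delta_j$, and $\psi$ is a fixed flow of duration $O(\delta_j)$.

Let $j'\in\{j,j+1\}$. By Lemma~\ref{lem:transport}, applied to $\psi$ and $\psi^{-1}$, the partition $\psi^{-1}\mathcal P_{j'}$ is adapted to $\Pi_{j'}(Z_{i_0})$ on the set of values of $X$. Lemma~\ref{lem:volume}(2) evaluates both entropies up to $O(1)$, and their difference is the stated sum.
\end{proof}

Every term of the sum in Lemma~\ref{lem:increment} is nonnegative. Suppose that the interval $[\alpha_j-2/L,\alpha_j+2/L]$ lies in $A_k$ and that $p$ is constant on it. Then $j+2<j_k$, so
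\[
t_{j+1,k}=Mt_{j,k}\asymp\eps^{1+\alpha_j-a_k-2/L}.
\]
Also $w(j,k)\ge2$, so $(w(j,k)-1)\alpha_j\le1-a_k-2/L$. Hence $t_{j+1,k}\le C\delta_j^{w(j,k)}$, and the $k$-th term is $\log M-O(1)$. For each $k$, this happens for at least $L|A_k|-5m$ values of $j$.

At the chosen terminal time the test trajectory has a bounded density, because its initial point has one and is independent of the input. So $Z$ lies in any cube of side $\eps$ with probability $O(\eps^n)$, and $\Ent(Z;\mathcal P_{L-1})\ge n\log(1/\eps)-C$. Summing over $j$ gives
\[
\Ent(Z;\mathcal P_0)\ge\Big(D(\mathcal G,a)-\frac{5mn}{L}\Big)\log\frac1\eps-C .
\]
The point $Z$ is a function of a state in one fixed layer. So the left side is at most the logarithm of the width. Taking $L$ large proves part (2) of Theorem~\ref{thm:main}.\qed

\begin{remark}
This proof is local and uses tasks whose duration tends to zero with $\eps$. For a system with singular points, it still gives a lower bound, with the exponent of any open subset of $X_0$ on which the rank and drift conditions hold.
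\end{remark}

\section{Examples}\label{sec:examples}

\subsection{Double integrator and linear systems}
Let $\dot x=Ax+Bu$ with $B$ injective. Assumption~\ref{as:reg} holds. Assumption~\ref{as:drift} holds, for instance, if the range of $A$ is not contained in that of $B$. Let $k_1,\dots,k_p$ be the controllability indices of $(A,B|_{\vec F})$ on its reachable subspace. Then $r_w(F)=\sum_i(\min\{w,k_i\}-1)$, and Proposition~\ref{prop:faces} gives
\[
D=n+\max_F\sum_{i=1}^{p}\Big(1+\frac12+\dots+\frac1{k_i-1}\Big),
\]
where an index $k_i=1$ contributes zero.

The double integrator has $D=3$. For $d$ double integrators with box constraints we get $D=3d$, the exponent of the algorithm in~\cite{DX}. Our lower bound concerns models built before the task is known, with obstacles in the full state space, so it is not a lower bound for the planning problem of~\cite{DX}. Three chains of four integrators with box constraints, a common model for quadrotor planning, have $D=35/2$, while $2n=24$.

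\subsection{Unicycle example}
The second example of~\cite{MT} is
\[
\dot x=v\cos\vartheta,\qquad\dot y=v\sin\vartheta,\qquad\dot\vartheta=\omega,\qquad(v,\omega)\in[0,\tfrac12]\times[-\tfrac12,\tfrac12].
\]
The fields are left-invariant and $0\in U$, so both assumptions hold. The bracket of the two input fields is the lateral field. The bracket of the lateral field with $\partial_\vartheta$ is the forward field, up to sign. This gives Table~\ref{tab:unicycle}.

\begin{table}[ht]
\begin{tabular}{lccc}
Face & $r_2$ & $r_w$, $w\ge3$ & $\kappa$\\
\hline\hline
vertices, and the edge $v=0$ & $0$ & $0$ & $0$\\
edges $\omega=\pm1/2$ & $1$ & $1$ & $1$\\
edge $v=1/2$ & $1$ & $2$ & $3/2$\\
$U$ & $1$ & $1$ & $1$
\end{tabular}
\medskip
\caption{Bracket ranks on the faces of the input set of the unicycle.}
\label{tab:unicycle}
\end{table}

As $m=2$, we obtain $N(\eps)=\eps^{-9/2+o(1)}$. The decisive face is the edge of full speed. A steering maneuver of duration $\sqrt\eps$ on that edge costs a distance of order $\eps^{3/2}$, which cannot be made up by driving faster. Such losses add up to order $\eps$ over the horizon, so a tight model has to record them.

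\section{Discussion}\label{sec:discussion}

For regular control-affine systems with polytopic inputs that satisfy the drift condition, we have determined the exponent of the least width at which the bounds of~\cite{MT} are $\eps$-accurate for all tasks over a finite horizon. It is always smaller than the exponent $2n$ given by the usual grid estimate. It is larger than $n$ as soon as the inputs on some face generate a new direction by brackets.

The result has several limits. Our models have $O(1/\eps)$ layers, so the least total number of states lies between $\eps^{-D+o(1)}$ and $\eps^{-D-1+o(1)}$. We have not determined when the layers can be merged. The hubs are defined through maximal families, and we make no claim about the time needed to compute them. Finally, the upper bound does not cover points at which the ranks drop, and neither bound covers input sets with curved boundary.

\end{document}
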